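# Splitting Non-Linear Portfolios under Worst-Case Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case Value-at-Risk (VaR) over all distributions with given mean and covariance is coherent on long positions in European options expiring at the horizon, and on delta-gamma portfolios. A financial group can leave these classes by spreading its portfolio over $N$ legal entities that trade derivatives with each other. We ask how much capital this saves. For concave losses it saves nothing. For a continuous loss, the group's capital decreases with $N$ to the maximum loss over the classical ellipsoidal uncertainty set. For delta-gamma portfolios we describe the transition by an explicit formula, in which the $i$th largest short-gamma eigenvalue is divided by $2\max\{1,\log(2N/i)\}$. At risk levels $\epsilon\le1/2$, the formula gives the capital in excess of the loss at the mean return up to absolute constants, for every $N$ and every number of underliers. It is asymptotically exact when the entities far outnumber the underliers and no single eigenvalue is significant. In that regime, basket call options implement an asymptotically optimal split. We also show that $N$ entities can conceal at most the contribution of the $N$ largest eigenvalues.

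**Key words.** Value-at-Risk, Derivatives, Regulatory Arbitrage, Inf-Convolution, Robust Optimization

## 1 Introduction

Capital requirements are imposed on legal entities, and a financial group can choose how to distribute its risks among them. If the regulatory risk measure is coherent in the sense of Artzner *et al.* [1], then no redistribution lowers the total charge. Value-at-Risk (VaR) is at the other extreme. On an atomless probability space, $N$ entities that are each charged the VaR at level $\epsilon$ can arrange to pay the VaR at level $N\epsilon$ in total [7]. At $\epsilon=1\%$, one hundred entities can make any bounded loss disappear. Wang [16] and Weber [17] study this form of regulatory arbitrage.

A more cautious regulator may charge the worst-case VaR over all return distributions with known mean and covariance, as proposed by El Ghaoui *et al.* [6]. Zymler, Kuhn and Rustem [19] extend this measure to derivatives. Their polyhedral model (WPVaR) covers long positions in European options expiring at the horizon, and their quadratic model (WQVaR) covers portfolios described by a delta-gamma approximation. They prove that both are coherent. It is tempting to conclude that neither can be reduced by splitting. However, each coherence result concerns one class of payoffs, and contracts within a group need not belong to that class.

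In this paper we ask *how much of the worst-case VaR of a derivative portfolio survives an optimal split among $N$ entities*. The two models turn out to behave differently. All of WPVaR survives. WQVaR can be reduced by a factor of the order of the number of underliers, but only at a logarithmic rate in $N$, which we determine.

The closest work on risk sharing is by Liu, Mao and Wang [10]; see also Assa [2]. They show that quantile agents under ambiguity can jointly ignore exactly the unions of the events that they can ignore individually. Our starting point, Proposition 2.1, is a special case of this principle. What remains is a non-convex covering problem, and we know of no quantitative solution for non-linear losses under mean-covariance information on the underliers.

The covering problem is related to two classical estimates. Nemirovski *et al.* [12] show that the maximum of a quadratic form over $N$ concentric ellipsoids is within a factor $O(\log N)$ of its semidefinite relaxation. Bárány and Füredi [3], Carl and Pajor [5] and Gluskin [8] show that $\log(N/n)$ governs the approximation of an $n$-dimensional ball by polytopes with $N$ facets. Each estimate involves a single logarithm. For a general portfolio, every eigenvalue needs its own, and both estimates can miss the answer by an unbounded factor (Example 4.2).

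Our contributions are the following.

(1) We show that the capital for a continuous loss decreases to the maximum loss over the ellipsoid of [6], and that concave losses admit no saving. We also give a Gaussian lower bound that holds for arbitrary payoffs.

(2) For quadratic losses, we bound the saving by the sum of the $N$ largest short-gamma eigenvalues divided by $\epsilon$.

(3) Our main result, Theorem 4.2, is a formula for the optimally split capital of a quadratic loss, measured from the loss at the mean return. For $\epsilon\le1/2$ it is correct up to absolute constants. It is asymptotically exact when $N/n$ is large and the largest eigenvalue makes a negligible contribution.

**Notation.** We write $\langle X,Y\rangle=\operatorname{Tr}(XY)$ for symmetric matrices, and $X\succeq Y$ if $X-Y$ is positive semidefinite. The norm $\|\cdot\|$ is Euclidean, $(x,1)$ is the column vector $x$ extended by a one, and $t_+=\max\{t,0\}$. Logarithms are natural unless a base is shown. Throughout, $\epsilon\in(0,1)$ and $\kappa=\sqrt{(1-\epsilon)/\epsilon}$, so that $\epsilon(1+\kappa^2)=1$.

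## 2 Worst-Case Value-at-Risk of a Group

Consider $n$ underliers whose returns $\tilde\xi$ have mean $\mu$ and covariance matrix $\Sigma\succ0$. We work with the standardized returns $\tilde x=\Sigma^{-1/2}(\tilde\xi-\mu)$. Let $\mathcal P$ be the set of distributions on $\mathbb R^n$ with mean $0$ and covariance $I$. A *loss* is a Borel function $L:\mathbb R^n\to\mathbb R$, and its worst-case VaR is

$$
\mathrm{WVaR}(L)=\inf\Big\{\gamma:\ \sup_{\mathbb P\in\mathcal P}\mathbb P\{L(\tilde x)>\gamma\}\le\epsilon\Big\}.
$$

Using the event $\{L\ge\gamma\}$, as in [19], gives the same value. We define the *Split Worst-Case VaR* of a group with $N$ entities as

$$
\mathrm{SVaR}_N(L)=\inf\Big\{\sum_{j=1}^N\mathrm{WVaR}(L_j):\ L_1+\dots+L_N=L\Big\}.\tag{1}
$$

The $L_j$ may be arbitrary losses. Premiums paid within the group cancel in (1), so no pricing model is needed. Clearly $\mathrm{SVaR}_1=\mathrm{WVaR}$, and $\mathrm{SVaR}_N$ is nonincreasing in $N$.

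The events that one entity may ignore are described by the family of quadratic functions

$$
\mathcal S=\big\{s(x)=(x,1)^TM(x,1):\ M\succeq0,\ \operatorname{Tr}M\le\epsilon\big\}.
$$

By Lemma A.1, a Borel set has worst-case probability at most $\epsilon$ if and only if it lies in $\{s\ge1\}$ for some $s\in\mathcal S$. For example, if $\|a\|=1$, then

$$
s_a(x)=\epsilon^2(\kappa a^Tx+1)^2\ \text{ belongs to }\mathcal S,\qquad\{a^Tx\ge\kappa\}\subseteq\{s_a\ge1\}.\tag{2}
$$

**Proposition 2.1** *For every loss $L$,*

$$
\mathrm{SVaR}_N(L)=\inf_{s_1,\dots,s_N\in\mathcal S}\ \sup\big\{L(x):\ s_j(x)<1,\ j=1,\dots,N\big\}.\tag{3}
$$

**Proof:** We follow [10, Theorem 2]. Given a split and numbers $\gamma_j>\mathrm{WVaR}(L_j)$, choose $s_j\in\mathcal S$ with $L_j\le\gamma_j$ on $\{s_j<1\}$. These sets contain $0$, so no charge equals $-\infty$. On their intersection, $L\le\sum_j\gamma_j$.

Conversely, suppose that the supremum in (3) equals $\gamma<\infty$ for some $s_1,\dots,s_N$. Partition $\{L>\gamma\}$ into Borel sets $E_j\subseteq\{s_j\ge1\}$. Put $L_j=(L-\gamma)1_{E_j}$ for $j\ge2$, and let $L_1$ be the remainder. Then $\mathrm{WVaR}(L_j)\le0$ for $j\ge2$. Moreover, $L_1\le\gamma$ outside $E_1$, so $\mathrm{WVaR}(L_1)\le\gamma$. ∎

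## 3 Splitting General Derivative Portfolios

### 3.1 Splitting with Basket Options

The contracts in the proof above are discontinuous. When the ignored events are half-spaces, ordinary options suffice.

**Proposition 3.1** *Let $L$ be locally Lipschitz, let $a_1,\dots,a_{N-1}$ be unit vectors, and put $P=\{x:a_j^Tx\le\kappa\ \forall j\}$. A total charge of at most $\sup_PL$ is achieved when a parent entity holds the portfolio and subsidiary $j$ sells it sufficiently many calls with payoff $(a_j^Tx-\kappa)_+$.*

**Proof:** By (2), the subsidiaries are charged nothing. Let $r=\sqrt{n/\epsilon}$, and let $\Lambda$ be a Lipschitz constant of $L$ on the ball of radius $r$. For $x$ in this ball, put $g=\sum_j(a_j^Tx-\kappa)_+$. The point $\kappa x/(\kappa+g)$ lies in $P$ and is within distance $rg/\kappa$ of $x$. Hence $L(x)-(\Lambda r/\kappa)g\le\sup_PL$.

If the parent buys $\Lambda r/\kappa$ calls from each subsidiary, its loss can therefore exceed $\sup_PL$ only outside the ball. By Markov's inequality, this event has probability at most $\epsilon$. ∎

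### 3.2 Robust Optimization Perspective on Splitting

In standardized coordinates, the ellipsoidal uncertainty set of [6] is the ball of radius $\kappa$. For a continuous loss we put

$$
\mathrm{ML}(L)=\max_{\|x\|\le\kappa}L(x).
$$

This is a maximum loss in the sense of Studer [15].

**Theorem 3.1** *If $L$ is continuous, then $\mathrm{SVaR}_N(L)$ decreases to $\mathrm{ML}(L)$ as $N\to\infty$. If $L$ is concave, then $\mathrm{SVaR}_N(L)=\mathrm{WVaR}(L)$ for every $N$.*

**Proof:** Every $s\in\mathcal S$ satisfies $s(x)\le\epsilon(1+\|x\|^2)<1$ for $\|x\|<\kappa$. Thus (3) gives $\mathrm{SVaR}_N\ge\mathrm{ML}$. Circumscribed polytopes approximate the ball arbitrarily well, so (2) and (3) give the limit.

If $L$ is concave and $\gamma<\mathrm{WVaR}(L)$, then Lemma A.2 and Jensen's inequality provide a point $m$ with $\|m\|<\kappa$ and $L(m)>\gamma$. Hence $\mathrm{WVaR}(L)\le\mathrm{ML}(L)$. ∎

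For long option positions and long-gamma portfolios, the identity $\mathrm{WVaR}=\mathrm{ML}$ is due to [19, Theorem 4.3 and Corollary 5.1]. Theorem 3.1 shows what the ellipsoid measures when this identity fails: the part of the charge that no split can remove.

The limit can be approached very slowly, whatever contracts are used.

**Proposition 3.2** *Suppose that $p=2Ne^{-\kappa^2/2}<1$. For every loss $L$, the capital $\mathrm{SVaR}_N(L)$ is at least the VaR of $L$ at level $p$ under the standard Gaussian distribution.*

**Proof:** See Appendix B.

At $\epsilon=1\%$, a group with $10^{19}$ entities must thus still hold the Gaussian $1\%$ VaR of its consolidated portfolio.

## 4 Splitting Delta-Gamma Portfolios

### 4.1 Short-Gamma Eigenvalues

In the delta-gamma model, the loss is $-\theta-\Delta^T\xi-\frac12\xi^T\Gamma\xi$. In standardized coordinates it becomes

$$
L(x)=L(0)+b^Tx+x^TQx,\qquad Q=-\tfrac12\Sigma^{1/2}\Gamma\Sigma^{1/2}.\tag{4}
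$$

Here $L(0)$ is the loss at the mean return, and $\mathrm{WVaR}(L)$ is the WQVaR of [19]. We place no restriction on $b$ or on the signature of $Q$.

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the positive parts of the eigenvalues of $Q$, and put $\lambda_i=0$ for $i>n$. We call these numbers the *short-gamma eigenvalues*. Our first bound says that a group can conceal at most one of them per entity.

**Theorem 4.1** *For every quadratic loss and every $N$,*

$$
0\le\mathrm{WVaR}(L)-\mathrm{SVaR}_N(L)\le\frac{\lambda_1+\dots+\lambda_N}{\epsilon}.
$$

**Proof:** See Appendix B.

### 4.2 A Formula for the Split Capital

Theorem 4.1 is informative for small groups. To treat groups of any size, define

$$
\ell_i=\max\Big\{1,\log\frac{2N}{i}\Big\},\qquad\sigma_N=\sum_{i=1}^n\frac{\lambda_i}{2\ell_i},\tag{5}
$$

and, for $\tau\in\mathbb R$,

$$
\Phi(\tau)=\max_{\|x\|\le\kappa}\big\{L(x)+\tau(\kappa^2-\|x\|^2)\big\}.\tag{6}
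$$

Thus $\Phi(0)=\mathrm{ML}(L)$, and $\tau$ is a surcharge on the part of the squared radius that a scenario leaves unused. Evaluating $\Phi(\sigma_N)$ takes one eigenvalue decomposition and one trust-region problem.

**Theorem 4.2** *Let $L$ be a quadratic loss, and put $G_N=\Phi(\sigma_N)-L(0)$.*

*(i) For all $n$, $N$ and $\epsilon$,*

$$
\mathrm{SVaR}_N(L)\ge\Phi\Big(\frac{\sigma_N}{(1+1/\ell_n)^2}\Big).
$$

*(ii) For all $n$, $N$ and $\epsilon\le1/2$,*

$$
\tfrac14\,G_N\le\mathrm{SVaR}_N(L)-L(0)\le46\,G_N.
$$

*(iii) For every $\delta>0$ there is a constant $K$, depending only on $\delta$, with the following property. If $N\ge Kn$ and $\kappa^2\lambda_1\le G_N/K$, then*

$$
(1-\delta)G_N\le\mathrm{SVaR}_N(L)-L(0)\le(1+\delta)G_N.
$$

*In this case the upper bound is achieved with the basket calls of Proposition 3.1.*

**Proof:** See Appendix B.

The main step is the lower bound. Given any $N$ ignored events, we must find a scenario with a large loss that lies outside all of them. We run a random walk that gives up one direction of motion whenever it approaches one of the events. Even if the most valuable directions are lost first, the walk collects $\lambda_i$ until it has approached $i$ events. This takes a time of order at least $1/\ell_i$.

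**Example 4.1** Let $L(x)=\|x\|^2$, a delta-neutral portfolio that is equally short gamma in all directions. Markov's inequality is sharp here, so $\mathrm{WVaR}(L)=n/\epsilon$, whereas $\mathrm{ML}(L)=\kappa^2$.

Suppose first that $N=3k+1$ with $2k\le n$. In each of $k$ orthogonal coordinate planes, three functions $s=\epsilon(a^Tx)^2$ confine $x$ to a regular hexagon of squared circumradius $4/(3\epsilon)$. One more function bounds the squared norm of the other coordinates by $(n-2k)/\epsilon$. Together with Theorem 4.1, this gives

$$
\frac{2(N-1)}{9\epsilon}\le\mathrm{WVaR}(L)-\mathrm{SVaR}_N(L)\le\frac N\epsilon .
$$

So WQVaR can indeed be reduced by splitting, and Theorem 4.1 has the right order.

For general $N$, the average of the $\ell_i$ is at most $\ell_n+1$. Hence $n/(2\ell_n+2)\le\sigma_N\le n/(2\ell_n)$. Since $G_N=\kappa^2\max\{1,\sigma_N\}$, part (iii) yields

$$
\mathrm{SVaR}_N(L)\sim\frac{1-\epsilon}{2\log(N/n)}\,\mathrm{WVaR}(L)\qquad\text{if }N/n\to\infty\text{ and }\log N=o(n).
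$$

**Example 4.2** Let $L(x)=\sum_ix_i^2/i$, let $N=n$, and fix $\epsilon\le1/2$. Comparison with an integral gives $\sigma_n\sim\frac12\log\log n$. By part (ii),

$$
\mathrm{WVaR}(L)=\Theta(\log n),\qquad\mathrm{SVaR}_n(L)=\Theta(\log\log n),\qquad\mathrm{ML}(L)=\Theta(1).
$$

A bound of the form $\operatorname{Tr}Q/\log N$, as supplied by [12], stays bounded in this example. So does $\max_k\ell_k^{-1}\sum_{i\ge k}\lambda_i$, and so does the quantity $\max_kk\lambda_k/\ell_k$ obtained by applying the ball estimates of [3, 5, 8] to the leading eigenspaces.

**Remark 4.1** Neither hypothesis of part (iii) can be omitted. Let $L(x)=\|x\|^2$ and $n\to\infty$. For $N=1$, the ratio $\mathrm{SVaR}_N(L)/G_N$ equals $2/(1-\epsilon)$.

For $N=\lceil e^{n/2}\rceil$, we have $G_N\to\kappa^2$. By the spectral decomposition of $M$, each set $\{s\ge1\}$ is covered by $2n+2$ half-spaces that miss the open ball of radius $\kappa$. In the notation of Appendix A, $\mathrm{SVaR}_N(L)<R\kappa^2$ therefore implies $\nu(n,R)\le(2n+2)N$. By (8), the lower limit of the ratio is at least $e/(e-1)$.

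## 5 Conclusions

Coherence on a class of portfolios does not by itself protect a capital rule against splitting. The polyhedral worst-case VaR is nevertheless immune. The quadratic worst-case VaR is vulnerable only through short gamma, and the discount on the $i$th short-gamma eigenvalue grows like $\log(N/i)$. Both compare favourably with ordinary VaR, which about $1/\epsilon$ entities can defeat entirely.

We have not tried to optimize the constants in Theorem 4.2(ii). When $N$ is proportional to $n$, our results give the order of the capital but not its leading constant.

## A Worst-Case Probabilities and Quadratic Forms

We begin with a known duality result.

**Lemma A.1 (Calafiore *et al.* [4]; see [19, Lemma A.1])** *For every Borel set $E\subseteq\mathbb R^n$,*

$$
\sup_{\mathbb P\in\mathcal P}\mathbb P(E)=\inf\big\{\operatorname{Tr}M:\ M\succeq0,\ (x,1)^TM(x,1)\ge1\ \ \forall x\in E\big\}.
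$$

The infimum is attained, because the feasible set is closed and the trace has compact sublevel sets on the semidefinite cone. We call the upper left $n\times n$ block of $M$ the *quadratic part* of the corresponding function $s$.

**Lemma A.2** *If $\gamma<\mathrm{WVaR}(L)$, then there is a distribution $\mathbb Q$ under which $L>\gamma$ almost surely, $\|\mathbb E\tilde x\|<\kappa$, $\mathbb E\tilde x\tilde x^T\preceq I/\epsilon$, and $\mathbb E s(\tilde x)<1$ for every $s\in\mathcal S$.*

**Proof:** Choose $\mathbb P\in\mathcal P$ with $p=\mathbb P\{L>\gamma\}>\epsilon$, and condition on this event. If $m$ is the conditional mean, then

$$
(m,1)(m,1)^T\preceq\mathbb E_{\mathbb Q}(\tilde x,1)(\tilde x,1)^T\preceq I/p.
$$

All assertions follow. ∎

**Lemma A.3** *Let $s\in\mathcal S$ have quadratic part $A$. Let $H$ be a subspace orthogonal to $m\in\mathbb R^n$, and let $\alpha$ be the trace of the compression of $A$ to $H$. If $z\in H$, $r\ge0$ and $z^TAz\le\alpha r^2$, then*

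$$
s(m+z)\le\epsilon(1+\|m\|^2+r^2).
$$

**Proof:** The vector $(m,1)$ is orthogonal to $H\times\{0\}$, so $s(m)\le(\epsilon-\alpha)(1+\|m\|^2)$. The triangle inequality for the seminorm defined by $M$ gives

$$
\sqrt{s(m+z)}\le\sqrt{\epsilon-\alpha}\,\sqrt{1+\|m\|^2}+\sqrt\alpha\,r.
$$

Now apply the Cauchy–Schwarz inequality. ∎

The next lemma is the core of the lower bound. Freezing constraints along a random walk is an idea of Lovett and Meka [11], and the hyperbolic cosine estimate is in the style of Pinelis [14]. We use them for quadratic constraints and keep track of the number of frozen constraints at all times.

**Lemma A.4** *Let $A_1,\dots,A_N\succeq0$ be $d\times d$ matrices of trace at most one. Let $Q$ be symmetric, and let $\lambda_1\ge\dots\ge\lambda_d$ be the positive parts of its eigenvalues. Suppose that $\ell>0$ and $\ell_i\ge\max\{\ell,\log(2N/i)\}$ for all $i$. Then*

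$$
\sup\{z^TQz:\ z^TA_jz\le1\ \forall j\}\ \ge\ \frac1{1+1/(2\ell)}\sum_{i=1}^d\frac{\lambda_i}{2(\ell_i+1)}.
$$

**Proof:** By restricting to the span of the eigenvectors with positive eigenvalues, we may assume that $Q\succ0$. Put $T=1/(2\ell)$, fix a positive integer $D$, and let $h=\sqrt{T/D}$.

*The walk.* Start at $z=0$ and perform $D$ rounds. Call $j$ *frozen* if $z^TA_jz\ge1$. In each step, choose by a fixed rule a unit vector $u$ that is orthogonal to the directions already used in the current round and to $A_jz$ for every frozen $j$. Replace $z$ by $z\pm hu$, with a fair independent sign. The round ends when no such $u$ exists. There are at most $dD$ steps in total.

*Feasibility.* Let $V_j$ be the sum of $h^2u^TA_ju$ over the steps taken so far. The directions within a round are orthonormal, so $V_j\le rh^2$ at the end of round $r$. When $j$ first freezes, $z^TA_jz\le(1+h)^2$. Each later step increases this quantity by exactly $h^2u^TA_ju$. Thus $j$ stays frozen, and at all times

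$$
z^TA_jz\le(1+h)^2+T.\tag{7}
$$

*The probability of freezing.* For $\beta>0$, the function $t\mapsto\cosh(\beta\sqrt t)$ is convex, since its power series has nonnegative coefficients. For vectors $y,v$ of given lengths, the average of $\cosh(\beta\|y\pm v\|)$ is therefore largest when they are parallel. Hence

$$
\tfrac12\cosh(\beta\|y+v\|)+\tfrac12\cosh(\beta\|y-v\|)\le\cosh(\beta\|y\|)\cosh(\beta\|v\|)\le\cosh(\beta\|y\|)\,e^{\beta^2\|v\|^2/2}.
$$

It follows that $\cosh(\beta\|A_j^{1/2}z\|)\,e^{-\beta^2V_j/2}$ is a supermartingale starting at one. Stop it at the end of round $r$, and put $t=rh^2$ and $\beta=1/t$. The probability that $j$ is then frozen is at most

$$
e^{\beta^2t/2}/\cosh\beta\le2e^{-1/(2t)}.
$$

Let $F_r$ be the number of frozen indices at the end of round $r$. Markov's inequality gives

$$
\mathbb P\{F_r\ge i\}\le\frac{2N}{i}\,e^{-1/(2t)}\le e^{\ell_i-1/(2t)}.
$$

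*The objective.* By the stopping rule, the directions of round $r$ span a subspace of codimension at most $F_r$. By Ky Fan's principle, the sum of $u^TQu$ over this round is at least $\sum_{i>F_r}\lambda_i$. The terms linear in the random signs have mean zero, so the final point satisfies

$$
\mathbb E\,z^TQz\ge\sum_{i=1}^d\lambda_i\sum_{r=1}^Dh^2\big(1-e^{\ell_i-1/(2rh^2)}\big)_+.
$$

Let $Y$ be a standard exponential random variable. Since $1/(2\ell_i)\le T$, the inner sum converges as $D\to\infty$ to

$$
\int_0^T\big(1-e^{\ell_i-1/(2t)}\big)_+dt=\int_0^\infty\mathbb P\Big\{\frac1{2(\ell_i+Y)}>t\Big\}dt=\mathbb E\,\frac1{2(\ell_i+Y)}\ge\frac1{2(\ell_i+1)}.
$$

For each $D$, choose an outcome whose objective is at least the mean, and rescale it using (7). Letting $D\to\infty$ proves the claim. ∎

The upper bounds use coverings of spheres. For $R>1$, let $\nu(k,R)$ be the least size of a set of unit vectors $a\in\mathbb R^k$ such that $\|z\|\le\sqrt R\max_aa^Tz$ for all $z$. Projecting and renormalizing the vectors shows that $\nu(k,R)$ is nondecreasing in $k$. We use two facts:

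$$
\nu(k,4)\le3^k,\qquad\lim_{k\to\infty}\frac{\log\nu(k,R)}k=\frac12\log\frac R{R-1}.\tag{8}
$$

The first is the volume bound for a $1$-net of the sphere. The second is Wyner's theorem [18] that the least number of caps of fixed angular radius $\varphi<\pi/2$ covering the sphere in $\mathbb R^k$ is $(\sin\varphi)^{-k+o(k)}$, applied with $\cos^2\varphi=1/R$.

Covering a ball block by block is a classical device; see Kochol [9]. We let the block size vary along the spectrum.

**Lemma A.5** *Let $\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $k_1\ge\dots\ge k_d\ge1$ be integers. There is a set $\mathcal A$ of at most $\sum_i\nu(k_i,R)$ unit vectors such that, for all $z\in\mathbb R^d$, we have $\max_{a\in\mathcal A}a^Tz\ge0$ and*

$$
\sum_{i=1}^d\lambda_iz_i^2\le R\Big(\lambda_1+\sum_{i=1}^d\frac{\lambda_i}{k_i}\Big)\Big(\max_{a\in\mathcal A}a^Tz\Big)^2.
$$

**Proof:** Partition the coordinates into consecutive blocks. A block starting at $i$ has length $k_i$, except that the last block may be shorter. Let $\mathcal A$ be the union of optimal sets for the blocks. The block starting at $i$ contributes at most $R\lambda_i(\max_aa^Tz)^2$.

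The leading eigenvalue of each block after the first is at most the average over the preceding block. As the $k_i$ are nonincreasing, this average is at most the sum of $\lambda_i/k_i$ over that block. Summing over the blocks proves the claim. ∎

## B Proofs

**Proof of Proposition 3.2** Let $s\in\mathcal S$ have quadratic part $A$. Lemma A.3, with $m=0$ and $H=\mathbb R^n$, shows that $s(x)\ge1$ is possible only if $A\ne0$ and $W=x^TAx/\operatorname{Tr}A\ge\kappa^2$.

Under the Gaussian distribution, $W$ is a convex combination of squared standard normal variables. Convexity of $\cosh(\kappa\sqrt{\cdot})$ gives $\mathbb E\cosh(\kappa\sqrt W)\le e^{\kappa^2/2}$. Thus $\{s\ge1\}$ has Gaussian probability at most $e^{\kappa^2/2}/\cosh(\kappa^2)\le2e^{-\kappa^2/2}$. By the union bound, $L$ exceeds the supremum in (3) with Gaussian probability at most $p$. ∎

**Proof of Theorem 4.1** We use a dimension count reminiscent of rank reduction in semidefinite programming [13]. Fix $s_1,\dots,s_N\in\mathcal S$ with quadratic parts $A_j$, and let $\gamma<\mathrm{WVaR}(L)$. The mean $m$ and covariance $V$ of the distribution in Lemma A.2 satisfy

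$$
V\preceq I/\epsilon,\qquad L(m)+\langle Q,V\rangle>\gamma,\qquad s_j(m)+\langle A_j,V\rangle<1.
$$

Start at $x=m$ and take $(n-N)_+$ steps. In each step, choose a unit vector $u$ orthogonal to all earlier choices and to the $N$ vectors $V^{1/2}\nabla s_j(x)$. Fewer than $n$ linear conditions are imposed, so $u$ exists. Choose its sign so that $\nabla L(x)^TV^{1/2}u\ge0$, and replace $x$ by $x+V^{1/2}u$.

Let $\Pi$ be the projector onto the orthogonal complement of the chosen vectors, and put $W=V^{1/2}\Pi V^{1/2}$. The final point satisfies

$$
s_j(x)=s_j(m)+\langle A_j,V-W\rangle<1,\qquad L(x)\ge L(m)+\langle Q,V-W\rangle>\gamma-\langle Q,W\rangle.
$$

Since $0\preceq W\preceq I/\epsilon$ and $W$ has rank at most $N$, we have $\langle Q,W\rangle\le(\lambda_1+\dots+\lambda_N)/\epsilon$. The claim follows from (3). ∎

**Proof of Theorem 4.2** Write $\sigma=\sigma_N$ and $G=G_N$. By (6), the function $\Phi$ is nondecreasing and $\kappa^2$-Lipschitz, and $\Phi(\tau)\ge L(0)+\kappa^2\tau$.

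We also have $\Phi(\lambda_1)=\Phi(0)$. Indeed, if $\lambda_1>0$, then $L(x)-\lambda_1\|x\|^2$ is affine along a leading eigenvector. Its maximum over the ball is therefore attained on the boundary, where the surcharge vanishes. Consequently,

$$
\kappa^2\sigma\le G,\qquad\kappa^2\lambda_1\le\Phi(0)-L(0)\le G.\tag{9}
$$

*Part (i).* Put $q=1/\ell_n\le1$. Fix $s_1,\dots,s_N\in\mathcal S$, a point $m$ and a number $r\ge0$ with $\|m\|^2+r^2<\kappa^2$. Let $H$ be a linear hyperplane orthogonal to $m$.

By interlacing, the positive part of the $i$th eigenvalue of the compression of $Q$ to $H$ is at least $\lambda_{i+1}$. Moreover,

$$
\sum_{i=1}^{n-1}\frac{\lambda_{i+1}}{2\ell_i}=\sigma-\sum_{i=1}^n\frac{\lambda_i-\lambda_{i+1}}{2\ell_i}\ge\sigma-\frac{q\lambda_1}2.
$$

Compress the quadratic parts of the $s_j$ to $H$, and normalize each nonzero compression to have trace one. Apply Lemma A.4 to these matrices with $\ell=\ell_n$. Since $\ell_i+1\le(1+q)\ell_i$, the supremum in that lemma is at least

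$$
\tau'=\frac{\sigma-q\lambda_1/2}{(1+q)(1+q/2)}.
$$

For every $z\in H$ that is feasible there, Lemma A.3 gives $s_j(m\pm rz)<1$ for all $j$. For one of the two signs, $L(m\pm rz)\ge L(m)+r^2z^TQz$. Thus (3) yields $\mathrm{SVaR}_N(L)\ge L(m)+r^2\tau'$.

Letting $r^2\uparrow\kappa^2-\|m\|^2$ and maximizing over $m$ gives $\mathrm{SVaR}_N(L)\ge\Phi(\tau')$. By Theorem 3.1, we also have $\mathrm{SVaR}_N(L)\ge\Phi(0)=\Phi(\lambda_1)$. Part (i) now follows from

$$
\sigma=(1+q)(1+q/2)\,\tau'+\frac q2\lambda_1\le(1+q)^2\max\{\tau',\lambda_1\}.
$$

*The lower bounds in (ii) and (iii).* Part (i), the Lipschitz property and (9) imply

$$
\mathrm{SVaR}_N(L)-L(0)\ge G-\kappa^2\sigma\big(1-(1+q)^{-2}\big)\ge\frac G{(1+q)^2}.
$$

This proves both bounds, since $q\le1$ always and $q\to0$ as $N/n\to\infty$.

For the upper bounds, choose orthonormal coordinates that diagonalize $Q$, and write

$$
L(x)=L_c(x)+x^TQ_+x,\qquad Q_+=\operatorname{diag}(\lambda_1,\dots,\lambda_n).
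$$

Then $L_c$ is concave, $L_c\le L$ and $L_c(0)=L(0)$.

*The upper bound in (ii).* Put $d=\min\{n,\lfloor N/9\rfloor\}$. If $d\ge1$, apply Lemma A.5 to the first $d$ coordinates with $R=4$ and $k_i=\lfloor\log_9(N/i)\rfloor\ge1$. If $d=0$, take $\mathcal A=\emptyset$. By (8),

$$
|\mathcal A|\le\sum_{i\le d}\sqrt{N/i}\le2\sqrt{Nd}\le\frac{2N}3,
$$

so $|\mathcal A|\le N-1$. For $i\le d$ we have $\ell_i\le\log2+(k_i+1)\log9\le5.1\,k_i$. Hence every $x$ with $a^Tx\le\kappa$ for all $a\in\mathcal A$ satisfies

$$
\sum_{i\le d}\lambda_ix_i^2\le4\kappa^2\lambda_1+41\kappa^2\sum_{i\le d}\frac{\lambda_i}{2\ell_i}.\tag{10}
$$

The rest of the loss is $L'=L_c+\sum_{i>d}\lambda_ix_i^2$. For $d<i\le n$ we have $\ell_i\le\log18<3$. Also $1/\epsilon\le2\kappa^2$, because $\epsilon\le1/2$. Lemma A.2 and Jensen's inequality therefore give

$$
\mathrm{WVaR}(L')\le\Phi(0)+\frac1\epsilon\sum_{i>d}\lambda_i\le\Phi(0)+12\kappa^2\sum_{i>d}\frac{\lambda_i}{2\ell_i}.\tag{11}
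$$

In (3), use the functions $s_a$ for $a\in\mathcal A$, together with one function that is arbitrarily close to optimal for $L'$ alone. Combining (9), (10) and (11), we obtain

$$
\mathrm{SVaR}_N(L)-L(0)\le\Phi(0)-L(0)+4\kappa^2\lambda_1+41\kappa^2\sigma\le46\,G.
$$

*The upper bound in (iii).* Fix $\eta\in(0,1/4)$, and put

$$
R=1+\frac1{2\eta},\qquad c=\frac{1+2\eta}{1-2\eta},\qquad k_i=\Big\lfloor\frac{(1-\eta)\ell_i}\eta\Big\rfloor\ge\frac{(1-2\eta)\ell_i}\eta.
$$

Lemma A.5 provides a set $\mathcal A$ such that, for all $z$,

$$
z^TQ_+z\le\tau\Big(\max_{a\in\mathcal A}a^Tz\Big)^2,\qquad\tau=c\sigma+R\lambda_1.\tag{12}
$$

Choose an integer $J\ge3$ with $\cos^{-2}(\pi/J)\le1+\eta$. Since $\frac12\log(1+2\eta)<\eta$, the limit in (8) gives $\nu(k,R)\le e^{\eta k}$ for all large $k$. Thus, once $N/n$ exceeds a constant depending only on $\eta$,

$$
J|\mathcal A|\le J\sum_{i=1}^n\Big(\frac{2N}i\Big)^{1-\eta}\le\frac{2J}\eta\Big(\frac n{2N}\Big)^\eta N<N.\tag{13}
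$$

We next linearize the concave part. Let $m$ maximize $L_c(x)+\tau(\kappa^2-\|x\|^2)$ over the ball of radius $\kappa$. Let $\gamma_0+\gamma_1v^Tx$ be the tangent plane of $L_c$ at $m$, where $\gamma_1\ge0$ and $\|v\|=1$. This plane majorizes $L_c$, so $\gamma_0\ge L(0)$.

Replacing $L_c$ by its tangent plane preserves the concavity of the objective, as well as its value and gradient at $m$. The maximum is therefore unchanged, and it is at most $\Phi(\tau)$. Evaluating at $x=tv$ gives

$$
\gamma_0+\gamma_1t+\tau(\kappa^2-t^2)\le\Phi(\tau)\qquad\text{for }0\le t\le\kappa.\tag{14}
$$

For each $a\in\mathcal A$, circumscribe a regular $J$-gon about the disc of radius $\kappa$ in the span of $v$ and $a$. If this span is a line, use the interval of radius $\kappa$ instead. Let $P$ be the set of points whose orthogonal projections onto these spans lie in the respective polygons or intervals. By (13), $P$ is an intersection of at most $N-1$ half-spaces tangent to the ball.

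Take $x\in P$ and write $x=yv+z$ with $z\perp v$. For each $a\in\mathcal A$, the number $y^2+(a^Tz)^2$ is at most the squared norm of the projection of $x$ onto the span of $v$ and $a$. It is thus at most $(1+\eta)\kappa^2$. Put $t=|y|/\sqrt{1+\eta}\le\kappa$. Then (12) yields

$$
x^TQ_+x\le(1+\eta)\,z^TQ_+z+(1+1/\eta)\,\lambda_1y^2\le(1+\eta)^2\Big(\tau(\kappa^2-t^2)+\frac{\kappa^2\lambda_1}\eta\Big).
$$

Since $\gamma_0-L(0)$ and $\gamma_1$ are nonnegative, we also have

$$
L_c(x)-L(0)\le(1+\eta)^2\big(\gamma_0-L(0)+\gamma_1t\big).
$$

Add these two inequalities and use (14). By the Lipschitz property and (9), $\Phi(\tau)-L(0)\le cG+R\kappa^2\lambda_1$. Hence

$$
\sup_PL-L(0)\le(1+\eta)^2\Big(cG+\Big(R+\frac1\eta\Big)\kappa^2\lambda_1\Big).
$$

Choose $\eta$ so that $(1+\eta)^2c\le1+\delta/2$. Then choose $K$ so large that (13) holds whenever $N\ge Kn$ and that $(1+\eta)^2(R+1/\eta)\le K\delta/2$. Under the hypotheses of (iii), the right-hand side is at most $(1+\delta)G$. Proposition 3.1 implements this bound with basket calls. ∎
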